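# Synthesis of Register Transducers from Deterministic Specifications: A Dichotomy for ω-Categorical Data Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register transducer reads data from an infinite domain, stores finitely many of them, and outputs stored values. With equality tests, and over the ordered rationals, such transducers can be synthesised from deterministic register automata without any prescribed bound on their registers, provided that the specification names the register to which each output must be equal. We ask what happens when a deterministic specification merely constrains the output, and leaves the system to find a suitable value among those it has received.

We answer this for every ω-categorical data domain with a finite signature and first-order tests. The problem is decidable if and only if the domain is monadically stable. These are also exactly the domains over which the number of registers of a specification bounds the number of registers needed to implement it. In particular, the problem is ExpTime-complete for equality. It is undecidable over $(\mathbb Q,<)$, already for deterministic Büchi specifications with three registers.

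## Introduction

In *reactive synthesis*, one is given a description of the admissible infinite interactions between a system and its environment, and must construct a system all of whose interactions are admissible. For ω-regular specifications over finite alphabets, this was solved by Büchi and Landweber [BL69]. When signals carry *data*, such as client identifiers or prices, specifications can be given by *register automata* [KF94] and systems by *register transducers* [KMB18, EFR21]. A register transducer cannot invent data. Apart from one initial value, whatever it outputs has been received and kept in a register.

Exibard, Filiot and Reynier [EFR21] studied this problem for equality tests. When the number of registers of the transducer is not prescribed, they showed it undecidable for nondeterministic and for universal specifications. Their positive result in this setting concerns deterministic automata with *input-driven outputs*, in which each output must equal a designated register of the automaton. For these, synthesis is ExpTime-complete, and the transducer needs no more registers than the specification. They set the remaining deterministic specifications aside as technical corner cases, and the extension to ordered data in [EFK21] keeps the restriction.

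The restriction excludes natural requirements, such as "name a client other than the one being served" or "quote an earlier offer below the current one". Here the specification checks an answer without having stored one, and the system must decide in advance which data are worth keeping. We therefore ask: *over which data domains can the input-driven restriction be dropped?*

### Contributions

We consider ω-categorical data domains, those with finitely many $n$-tuples up to automorphism for each $n$. Such a domain is *monadically stable* if no formula orders an infinite sequence of tuples, even after arbitrary unary predicates are added. We show that this property is the exact border of decidability (Theorem 2.2). Table 1 summarises the results.

| Data domain | Synthesis from deterministic automata | Registers needed for an $r$-register specification |
|---|---|---|
| $(\mathbb N,=)$ | ExpTime-complete (Cor. 4.7) | at most $r+2$ |
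| Monadically stable | Elementary (Thm. 4.6) | bounded in terms of $r$ |
| $(\mathbb Q,<)$ | Undecidable for $r=3$ (Cor. 3.4) | unbounded for $r=1$ (Ex. 2.1) |
| Not monadically stable | Undecidable for some fixed $r$ (Section 3) | unbounded for some fixed $r$ |

*Table 1. Results for a fixed ω-categorical domain with a finite signature.*

For undecidability, we isolate a configuration that we call a *ladder*. The environment supplies rungs going up, and a system restricted to received data can take no more steps down than the environment took up. This gives lossy counters. We then find a ladder in every domain that is not monadically stable, including domains with no order at all.

For decidability, we show that over a monadically stable domain the system can forget all but boundedly many received data, at every step, without losing any strategic option.

### Related Work

The closest results are those for input-driven specifications [EFR21, EFK21]. Two other neighbouring problems are decidable over $(\mathbb Q,<)$. If the system may output arbitrary data, a deterministic specification gives an orbit-finite parity game, which reduces to a finite one [KŁ19]. If the number of registers of the transducer is prescribed, even universal specifications can be handled, as shown in [KMB18, EFR21] for equality and in [EFK22] for ordered domains. Games in which both players choose arbitrary data are undecidable over $(\mathbb N,<)$ [EFK21], but that proof uses discreteness, and the domain is not ω-categorical.

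A classification of data domains by decidability was conjectured by Lasota for Petri nets with data [Las16]. The border proposed there is different, and has $(\mathbb Q,<)$ on its decidable side.

Our reduction uses the budget argument for lossy counter machines, as in [May03]. From model theory, we use Baldwin and Shelah's analysis of monadic stability [BS85], Simon's reduction of instability to single variables [Sim21], and the classification by Lachlan [Lac92] and Bodor [Bod24]. The configuration in Section 3.3 adapts the way in which [BS85] codes graphs. The deletion of surplus copies in Section 4.3 resembles kernelisation for trees of bounded height [GH15]; here it must remain valid while an adversary enlarges the tree.

## 1. Data Domains and Register Automata

### 1.1. Data Domains

A *data domain* is a countably infinite ω-categorical structure $\mathbb D$ in a finite relational signature, with universe $D$ and a distinguished element $d_0$. We use standard model theory as presented in [TZ12]. In particular, $\mathrm{Aut}(\mathbb D)$ has finitely many orbits on each $D^n$, each orbit is first-order definable, and $\mathbb D$ is ω-saturated. We write $\mathbb D^*$ for a large saturated elementary extension of $\mathbb D$.

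A formula $\varphi(\bar x,\bar y)$, possibly with parameters, has the *order property* if there are tuples $\bar a_i,\bar b_i$ ($i\in\mathbb N$) in $\mathbb D^*$ such that $\varphi(\bar a_i,\bar b_j)$ holds iff $i\le j$. A structure is *stable* if no formula has the order property. It is *monadically stable* if all its expansions by unary predicates are stable.

**Example 1.1.** The domain $(\mathbb N,=)$ is monadically stable. So is the domain of hierarchical identifiers: $\mathbb N^k$ with the relations "agree on the first $i$ components", for $i\le k$. The order $(\mathbb Q,<)$ and the random graph are unstable. Two domains that are stable but not monadically stable are the countably infinite vector space over $\mathbb F_2$, and $\mathbb N^2$ with the relations "same first component" and "same second component".

### 1.2. Deterministic Register Automata

Fix finite sets $\Sigma_{\mathrm{in}}$ and $\Sigma_{\mathrm{out}}$ of labels. An *interaction* is an infinite word alternating between inputs in $\Sigma_{\mathrm{in}}\times D$ and outputs in $\Sigma_{\mathrm{out}}\times D$. A *test* over a finite set $R$ of registers is a first-order formula without parameters, whose free variables are among $R\cup\{*\}$. The variable $*$ stands for the current datum. When $\mathbb D$ eliminates quantifiers, as $(\mathbb N,=)$ and $(\mathbb Q,<)$ do, quantifier-free tests suffice throughout the paper.

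A *deterministic register automaton* (DRA) has finitely many states, each with a priority, and alternates between input and output states. It starts in an initial input state with every register holding $d_0$. A transition $(q,\sigma,\varphi,\mathit{asgn},q')$ is enabled in state $q$ on $(\sigma,d)$ if the register contents and $d$ satisfy $\varphi$. It stores $d$ in the registers of $\mathit{asgn}\subseteq R$ and moves to $q'$.

At most one transition is ever enabled. If none is, the automaton enters a rejecting sink. An interaction is accepted if the largest priority seen infinitely often is even.

## 2. The Synthesis Problem

### 2.1. Implementations and Register Transducers

An *implementation* is a function $I:(\Sigma_{\mathrm{in}}\times D)^+\to\Sigma_{\mathrm{out}}\times D$. It *realises* a DRA $A$ if, for every infinite input sequence $x_1x_2\cdots$, the interaction $x_1\,I(x_1)\,x_2\,I(x_1x_2)\cdots$ is accepted by $A$. We call $I$ *history-driven* if the datum of $I(w)$ is always $d_0$ or a datum of $w$.

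A *register transducer* has finitely many states and registers, the latter initially holding $d_0$. On input $(\sigma,d)$, exactly one of its transitions is enabled, according to $\sigma$ and a test. This transition stores $d$ in some registers, then outputs a label and the content of one register, and changes the state. Every register transducer defines a history-driven implementation.

The problem $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{RT})$ asks whether a given DRA is realised by some register transducer. The problem $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{HD})$ asks the same for history-driven implementations. In both, $\mathbb D$ is fixed.

**Example 2.1.** Over $(\mathbb Q,<)$, consider the following DRA with one register. It reads $n+1$ inputs, and accepts outright unless they increase. It then requires $n$ decreasing outputs, all below the last of these inputs. A transducer can realise this by memorising the inputs. On the input $d_0,d_0+1,\dots,d_0+n,d_0,d_0,\dots$, it has to output $d_0+n-1,\dots,d_0$. So no fixed number of registers suffices for all $n$.

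### 2.2. The Dichotomy

**Theorem 2.2.** *For every data domain $\mathbb D$ (ω-categorical, with a finite signature), the following are equivalent:*

1. *$\mathbb D$ is monadically stable.*
2. *$\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{RT})$ is decidable.*
3. *$\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{HD})$ is decidable.*
4. *There is a function $f$ such that every DRA with $r$ registers that is realised by a register transducer is realised by one with $f(r)$ registers.*

Section 3 shows that (2), (3) and (4) all fail when (1) fails. Section 4 shows that they all hold when (1) holds.

## 3. Undecidability: A Generic Approach

### 3.1. Ladders

**Definition 3.1.** A *ladder* of width $m$ consists of a formula $E(\bar x,\bar y)$ without parameters, with $|\bar x|=|\bar y|=m$, and tuples $\bar a_0,\bar a_1,\ldots\in D^m$, called *rungs*. Writing $P$ for the set formed by $d_0$ and the entries of all rungs, we require:

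- **(L1)** $E(\bar a_{n+1},\bar a_n)$ holds for all $n$.
- **(L2)** If $\bar b_0=\bar a_n$, if $\bar b_1,\dots,\bar b_\ell\in P^m$, and if $E(\bar b_t,\bar b_{t+1})$ holds for all $t<\ell$, then $\ell\le n$.

Condition (L2) also covers tuples that mix entries of different rungs, since a system may output these.

**Theorem 3.2.** *If $\mathbb D$ has a ladder of width $m$, then $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{RT})$ and $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{HD})$ are undecidable, already for Büchi automata with $5m$ registers.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters [Min67]. Let $\mathcal C$ be such a machine. We may assume that it empties its counters before halting.

We add a third counter as a budget. A *move* leads from one instruction to another. It carries a vector $\delta\in\{-1,0,1\}^3$ of sum zero, and a set $N\subseteq\{1,2\}$ of counters claimed to be null. Unless stated otherwise, $\delta_j=0$ and $N=\varnothing$.

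- An increment of counter $i$ has $\delta_i=1$ and $\delta_3=-1$.
- A decrement of counter $i$ has $\delta_i=-1$ and $\delta_3=1$.
- The zero branch of a test on counter $i$ has $N=\{i\}$.
- An extra *restart* move, from the halting instruction to the initial one, has $N=\{1,2\}$.

*The specification.* The automaton has four blocks $X_1,X_2,X_3,Y$ of $m$ registers, and a fifth block into which it reads tuples. The names of the blocks are kept in the state, so no copying of registers is needed. It uses three operations:

- $\mathsf{start}(X)$ stores the next $m$ input data in $X$.
- $\mathsf{up}(X)$ reads the next $m$ *input* data $\bar y$. If $E(\bar y,X)$ holds, then $\bar y$ becomes the content of $X$. Otherwise the automaton enters an accepting sink.
- $\mathsf{down}(X)$ reads the next $m$ *output* data $\bar y$. If $E(X,\bar y)$ holds, then $\bar y$ becomes the content of $X$. Otherwise the automaton enters a rejecting sink.

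All other data are ignored. The system announces its decisions by output labels, in separate steps.

The automaton first starts $X_1,X_2,X_3$, and performs $\mathsf{up}(X_3)$ as often as the system asks. It then proceeds in rounds, beginning at the initial instruction. In each round, the system picks a move from the current instruction. The automaton then does the following for $j=1,2,3$:

1. It performs $\mathsf{start}(Y)$.
2. If $\delta_j=-1$, it performs $\mathsf{down}(X_j)$.
3. If $j\notin N$, it repeats $\mathsf{down}(X_j);\mathsf{up}(Y)$ as often as the system asks.
4. If $\delta_j=1$, it performs $\mathsf{up}(Y)$.
5. It exchanges the names $X_j$ and $Y$.

A run is accepting if it reaches the accepting sink or contains infinitely many restarts.

*If $\mathcal C$ halts, a register transducer realises the specification.* Let $s$ bound the sum of the two counters along the run of $\mathcal C$. The *chain* of a block is the list of tuples supplied to it by the environment since it was last started. The transducer initially asks for $s$ operations $\mathsf{up}(X_3)$, and then follows the run of $\mathcal C$ again and again.

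It stores the chains of the four named blocks. It answers each $\mathsf{down}$ with the preceding tuple of the chain, and repeats step 3 until the first tuple of the chain is reached. Unless the accepting sink has been entered, these answers satisfy $E$, because the corresponding $\mathsf{up}$ operations did.

When the counters are $n_1,n_2$, the chains of $X_1,X_2,X_3$ have $n_1+1$, $n_2+1$ and $s-n_1-n_2+1$ tuples. Hence step 2 is always possible, and $4m(s+1)$ registers suffice. The decisions of the transducer are ultimately periodic and do not depend on the data, so finitely many states suffice.

*If a history-driven implementation realises the specification, $\mathcal C$ halts.* Let the environment answer $\mathsf{start}$ with $\bar a_0$, answer $\mathsf{up}$ from $\bar a_n$ with $\bar a_{n+1}$, and play $d_0$ otherwise. This is well defined, since no $\mathsf{down}$ is applied to a block between its $\mathsf{start}$ and its $\mathsf{up}$ operations. By (L1), the accepting sink is never entered. So there are infinitely many restarts, and the rejecting sink is never entered either. All outputs lie in $P$.

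At the beginning of a round, each $X_j$ holds some rung $\bar a_{n_j}$. By (L2), at most $n_j$ operations $\mathsf{down}(X_j)$ occur in the round. The indices after the round therefore satisfy

$$0\le n'_j\le n_j+\delta_j,\qquad\text{and}\qquad n'_j=0\ \text{ for } j\in N.$$

Thus $n_1+n_2+n_3$ never increases, and it is eventually constant. From then on, $n'_j=n_j+\delta_j$ for all $j$. In particular, counters claimed to be null are null, and decremented counters are positive. The moves between two consecutive restarts after that point form a halting run of $\mathcal C$ from empty counters. ∎

**Proposition 3.3.** *If $\mathbb D$ has a ladder, then condition (4) of Theorem 2.2 fails.*

*Proof.* Consider the DRA that performs $\mathsf{start}(X)$, then $\mathsf{up}(X)$ $n$ times, then $\mathsf{down}(X)$ $n$ times, and accepts. It has $2m$ registers, and is realised by storing the chain.

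Suppose that a transducer with $k$ registers realises it. Give it $\bar a_0,\dots,\bar a_n$, followed by $d_0$ forever. The $n$ tuples it outputs on the way down are distinct, since a repetition would contradict (L2). Their entries are among $d_0$ and the $k$ values stored after the last $\mathsf{up}$. Hence $(k+1)^m\ge n$. ∎

**Corollary 3.4.** *Over $(\mathbb Q,<)$, both problems are undecidable for deterministic Büchi automata with three registers.*

*Proof.* Take $E(x,y)=(y<x)$ and $a_n=d_0+n$. In a round, apply directly to $X_j$ the operation $\mathsf{start}$ if $j\in N$, $\mathsf{up}$ if $\delta_j=1$, and $\mathsf{down}$ if $\delta_j=-1$. Each operation tests and overwrites $X_j$ in one transition, so three registers suffice.

Every element of $P$ is now a rung. The strategy of the environment therefore remains well defined, and gives the same inequalities. Conversely, if $\mathcal C$ halts, the transducer keeps each chain as a stack of height at most $s+1$. ∎

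It remains to construct ladders. In doing so, we may use parameters.

**Lemma 3.5.** *Let $\bar e$ be a finite tuple of $\mathbb D^*$ containing $d_0$. Let $\bar p_0,\bar p_1,\dots$ be tuples of equal length, whose set $P_0$ of entries is disjoint from $\bar e$. Suppose that a formula $F(\bar x,\bar y,\bar e)$ satisfies (L1) and (L2) for these tuples, with $P_0$ in place of $P$. Then $\mathbb D$ has a ladder.*

*Proof.* By ω-saturation, an elementary map fixing $d_0$ sends these countably many elements into $\mathbb D$. Take the rungs $\bar p_n\bar e$. Let $E(\bar x\bar z,\bar y\bar z')$ say that $\bar z'=\bar z$, that no entry of $\bar y$ occurs in $\bar z$, and that $F(\bar x,\bar y,\bar z)$ holds. A sequence as in (L2) keeps $\bar e$ fixed, and its other entries lie in $P_0$. ∎

### 3.2. The Case of Unstable Domains

The next lemma is due to Simon [Sim21]. We include a proof for completeness.

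**Lemma 3.6.** *If $\mathbb D$ is unstable, some formula $\varphi(x,y)$ with parameters, in two single variables, has the order property.*

*Proof.* Choose $\varphi(\bar x,\bar y)$ with the order property and with $|\bar x|+|\bar y|$ minimal. The property is preserved by negation and by exchanging $\bar x$ and $\bar y$. So it suffices to exclude that $\bar y=\bar y'\bar y''$ with both parts non-empty.

Take witnesses $(\bar a_i,\bar b'_i\bar b''_i)_{i\in\mathbb Q}$ forming an indiscernible sequence over the parameters. If $(\bar a_i)_{i\ne0}$ remains indiscernible when $\bar b'_0$ is added to the parameters, then every initial segment of $\bar a_1,\dots,\bar a_n$ is cut out by $\varphi(\bar x,\bar b'_0\bar y'')$ for some value of $\bar y''$. This formula then has the order property, contradicting minimality.

Otherwise, some formula $\chi(\bar x_1,\dots,\bar x_n,\bar b'_0)$ takes both truth values on increasing subsequences of $(\bar a_i)_{i\neq0}$. Its value depends only on the number of negative indices, and changes between $\ell-1$ and $\ell$ for some $\ell$. Substitute tuples of index below $-1$ for $\bar x_1,\dots,\bar x_{\ell-1}$, and tuples of index above $1$ for $\bar x_{\ell+1},\dots,\bar x_n$. For distinct $i,j\in(-1,1)$, the value of the resulting formula at $(\bar a_i,\bar b'_j)$ tells whether $i<j$. This again contradicts minimality. ∎

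**Proposition 3.7.** *Every unstable data domain has a ladder.*

*Proof.* Let $\varphi$ be given by Lemma 3.6. Take pairs $(a_i,b_i)$, for $i\in\{-1\}\cup\mathbb N\cup\{\infty\}$, that are indiscernible over $d_0$ and the parameters of $\varphi$, and such that $\varphi(a_i,b_j)$ holds iff $i\le j$. The $a_i$ are pairwise distinct, and so are the $b_i$. By indiscernibility, no $a_i$ or $b_i$ with $i\in\mathbb N$ equals $d_0$, $b_{-1}$, $b_\infty$ or a parameter of $\varphi$.

Suppose first that $\varphi(b_0,b_1)$ and $\varphi(b_1,b_0)$ have different truth values. Let $F(x,y)$ be the conjunction of $x\ne y$ with whichever of $\varphi$ and $\neg\varphi$ holds at $(b_1,b_0)$. Then $F(b_n,b_{n'})$ holds iff $n'<n$, and Lemma 3.5 applies to $p_n=b_n$.

Otherwise, $\varphi(b_i,b_j)$ has the same value for all $i\ne j$. Then $\alpha(x)=\varphi(x,b_\infty)\wedge\neg\varphi(x,b_{-1})$ holds for every $a_i$ and for no $b_i$, where $i\in\mathbb N$. Put $p_{2i}=a_i$, $p_{2i+1}=b_i$ and

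$$F(x,y)=\big(\alpha(x)\wedge\neg\alpha(y)\wedge\neg\varphi(x,y)\big)\vee\big(\neg\alpha(x)\wedge\alpha(y)\wedge\varphi(y,x)\big).$$

Now $F(p_n,p_{n'})$ holds iff $n-n'$ is positive and odd, so Lemma 3.5 applies again. ∎

### 3.3. The Case of Stable Domains

In this subsection, $\mathbb D$ is stable but not monadically stable. Sets are small subsets of $\mathbb D^*$, models are small elementary submodels, and juxtaposition denotes union.

We write $U\perp_W V$ for forking independence over $W$. It is invariant under automorphisms, symmetric and monotone, and has finite character and the extension property. It also satisfies *transitivity*: $U\perp_W VV'$ iff $U\perp_W V$ and $U\perp_{WV}V'$. A type over a model $M$ has a unique non-forking extension to any larger set, and this extension is definable over $M$ [TZ12, Ch. 8].

**Theorem 3.8** ([BS85]; for this formulation, see [BL21, Thm. 1.1 and Def. 3.1]). *In a stable theory that is not monadically stable, there are a set $W$, finite sets $B,C$ and a single element $a$ such that $B\perp_W C$, $aB\not\perp_W C$ and $B\not\perp_W aC$.*

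**Lemma 3.9.** *There are a model $M\ni d_0$ and single elements $a,b,c$ such that*

$$b\perp_M c,\qquad b\not\perp_M ac,\qquad c\not\perp_M ab.$$

*Proof.* Fix $a$ as in Theorem 3.8. Call $(W,B,C)$ a *witness* if $B,C$ are finite, $B\perp_W C$, $a\not\perp_{WB}C$ and $a\not\perp_{WC}B$. By transitivity, a witness exists. Choose one with $|B|+|C|$ minimal. Both sets are non-empty.

Suppose that $B$ splits into non-empty parts $B_1,B_2$. The triple $(WB_1,B_2,C)$ satisfies the first two independence conditions, so minimality gives $a\perp_{WB_1C}B_2$. It follows that $a\not\perp_{WC}B_1$. The triple $(W,B_1,C)$ thus satisfies the first and third conditions, so minimality gives $a\perp_{WB_1}C$. Together these yield $a\perp_{WB_1}CB_2$, and hence $a\perp_{WB}C$, a contradiction.

So $B=\{b\}$, and symmetrically $C=\{c\}$. Take a model $M\supseteq W\cup\{d_0\}$, and move $abc$ over $W$ so that $abc\perp_W M$. By transitivity, two subsets of $\{a,b,c\}$ are then independent over $W$ iff they are independent over $M$. ∎

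We will glue copies of this triple into a path. The difficulty is that the system may use an element in a role other than the intended one, and no formula need distinguish the roles. We therefore only force its steps to be short, and fix their direction by a periodic colouring.

**Proposition 3.10.** *Every stable data domain that is not monadically stable has a ladder.*

*Proof.* Let $M,a,b,c$ be as in Lemma 3.9.

*The configuration.* Consider the graph with vertices $h_t$ ($t\in\mathbb N$) and $z_j$ ($j\in\mathbb Z/6\mathbb Z$), and with edges $\{h_t,h_{t+1}\}$ and $\{h_t,z_{t\bmod 6}\}$. It is bipartite. Realise its vertices by a family that is independent over $M$, using the type of $b$ over $M$ on one side and that of $c$ on the other. The ends of each edge, suitably ordered, then have the type of $bc$ over $M$.

For each edge $e$ in turn, choose an element $a_e$ that has, together with the ends of $e$, the type of $abc$ over $M$. Choose it independent over $Me$ from all vertices and all earlier $a_{e'}$. By symmetry and transitivity, $a_e$ is then independent over $Me$ from all vertices and all other $a_{e'}$.

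Write $Z=\{z_0,\dots,z_5\}$. The *support* of a vertex is that vertex, and the support of $a_e$ is $e$. For sets $U,V$ of vertices and edge elements, and for $Z'\subseteq Z$, we have:

$$\text{if the supports of }U\text{ and }V\text{ meet only within }Z',\text{ then }U\perp_{MZ'}V.\tag{$*$}$$

Indeed, the two supports are independent over $MZ'$. No edge lies inside $Z$, so $U$ and $V$ share no edge element. By transitivity, each $a_e$ can then be added to the side that contains $e$.

Let $g_t$ be the element of the edge $\{h_t,h_{t+1}\}$, and $u_t$ that of $\{h_t,z_{t\bmod6}\}$. We call $h_t,u_t,g_t$ the *nodes*, and define their *places* by

$$\mathrm{pl}(h_t)=\mathrm{pl}(u_t)=\{t\},\qquad \mathrm{pl}(g_t)=\{t,t+1\}.$$

We regard each node as given with its name, so it does not matter whether names are unique. A node $x$ is *free* if $x\perp_M Z$. From $(*)$ and transitivity we obtain:

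- **(A)** If a set $U$ of nodes contains no $u_t$ with $t\equiv j \pmod 6$, then $z_j\perp_M U$.
- **(B)** If $x$ is free and the places of the nodes in $U$ avoid $\mathrm{pl}(x)$, then $x\perp_M UZ$.

No node lies in $M\cup Z$. For $h_t$, this is because it is free and not algebraic over $M$. If $u_t$ or $g_t$ lay there, Lemma 3.9 would give $h_t\not\perp_M Zh_{t+1}$, contradicting the independence of the vertices.

*The formulas.* By $(*)$, all $h_t$ and $g_t$ are free, and $u_tz_j\perp_M Z\setminus\{z_j\}$ when $t\equiv j$. By uniqueness of non-forking extensions, the nodes have finitely many types over $MZ$. Hence some formula $\mathrm{Free}(x)$ over $MZ$ holds for exactly the free ones among them.

For a type $q$ over $M$, definability of its non-forking extension expresses "$x$ realises $q$ and $x\perp_M\bar y$" as an infinite conjunction of formulas over $M$. Both $(b;ac)$ and $(c;ab)$ violate this conjunction. Pick a violated conjunct for each of these two pairs and each of the types $q$ of $a$, $b$ and $c$. Conjoining their negations gives a formula $\theta(w,x,y)$ over $M$ that is satisfied by $(a,b,c)$.

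Put $J(w,x,y)=\theta(w,x,y)\vee\theta(w,y,x)$. Every vertex and every node has one of those three types, so:

- **(J1)** $J(a_e,x,y)$ holds for every edge $e=\{x,y\}$.
- **(J2)** If $x,y$ are vertices or nodes and $J(w,x,y)$ holds, then $x\not\perp_M wy$ and $y\not\perp_M wx$.

Now let $\bar p_t=(h_t,u_t,g_t)$, let $C_j(x,u)=\mathrm{Free}(x)\wedge J(u,x,z_j)$, and let

$$F\big((x,u,g),(x',u',g')\big)=J(g',x,x')\wedge\bigvee_{j\in\mathbb Z/6\mathbb Z}\big(C_j(x,u)\wedge C_{j-1}(x',u')\big).$$

By (J1), $F(\bar p_{t+1},\bar p_t)$ holds for all $t$. This is (L1).

*Verification of (L2).* Suppose that nodes $x,u$ satisfy $C_j$. By (J2) and (A), one of them is some $u_s$ with $s\equiv j \pmod 6$. By (J2) and (B), their places meet. Hence $s\in\mathrm{pl}(x)$, and if the other node is some $u_t$, then $t=s$. So $s$ depends only on the pair $(x,u)$, and we call it the *level* of the pair. The level of $(h_n,u_n)$ is $n$.

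Suppose that $F$ holds for two triples of nodes, of levels $s$ and $s'$. Then $s'\equiv s-1\pmod 6$. By (J2) and (B), $\mathrm{pl}(x)$ meets $\mathrm{pl}(g')\cup\mathrm{pl}(x')$, and $\mathrm{pl}(x')$ meets $\mathrm{pl}(g')\cup\mathrm{pl}(x)$. So either the places of $x$ and $x'$ meet, or both meet that of $g'$. In both cases $|s-s'|\le3$, and therefore $s'=s-1$.

Levels are natural numbers, so (L2) holds. All parameters of $F$ lie in $M\cup Z$, as does $d_0$, and Lemma 3.5 concludes the proof. ∎

## 4. Decidability over Monadically Stable Domains

### 4.1. A Finite Game

Let $A$ be a DRA with register set $R$, and let $k\ge1$. We define a game $\mathcal G_k(A)$ between Adam, the environment, and Eve, the system. A position is a triple $(q,\tau,\bar u)$, where $q$ is an input state, $\tau\in D^R$, $\bar u\in D^k$, and every value of $\tau$ occurs in $\bar u$. Initially, $q$ is the initial state and all values are $d_0$.

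In a round, Adam picks an input $(\sigma,d)$. Eve overwrites some entries of $\bar u$ with $d$, obtaining $\bar u'$, and picks a label $\sigma'$ and an index $i$. The automaton reads $(\sigma,d)(\sigma',u'_i)$ and reaches $(q',\tau')$. Eve loses if some value of $\tau'$ does not occur in $\bar u'$. Otherwise the play continues from $(q',\tau',\bar u')$. Eve wins an infinite play if the run of $A$ is accepting.

The following is the usual orbit argument, as in [KŁ19].

**Lemma 4.1.** *Let $G\le\mathrm{Aut}(\mathbb D)$ have finitely many orbits on each $D^n$. The quotient of $\mathcal G_k(A)$ by $G$ is a finite parity game with the same winner. If Eve wins, then $A$ is realised by a transducer with $k$ registers.*

*Proof.* The group acts on positions, including the intermediate positions $(q,\tau,\bar u,\sigma,d)$ at which Eve moves. It maps moves to moves and preserves the states visited by $A$. Being in the same orbit is thus a bisimulation, which gives the first claim.

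For the second, take $G=\mathrm{Aut}(\mathbb D)$ and a positional winning strategy in the quotient. The transducer keeps $\bar u$ in its registers. Its state records $q$ and, for each register of $A$, an index at which its value occurs in $\bar u$. On input $(\sigma,d)$, a test identifies the orbit of $(\bar u,d)$. This determines the orbit of the intermediate position, and hence Eve's choice and the next state of the transducer. ∎

### 4.2. Pools and Simulations

We now make precise when received data may be forgotten. Fix a group $G$ of permutations of a set $X$, and a set of $p$ *pebbles*. A *pool* is a pair $(P,v)$, where $P\subseteq X$ is finite and $v$ is a partial map from pebbles to $P$. There are three moves on pools:

- A *supply* puts an unused pebble on some $x\in X$, and adds $x$ to $P$.
- A *recall* puts an unused pebble on some $x\in P$.
- A *lift* removes a pebble, leaving $P$ unchanged.

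A relation $\sqsubseteq$ between pools is a *simulation* if $\pi\sqsubseteq\rho$ implies the following, where in (S2)–(S4) the resulting pools must again be related:

- **(S1)** The pebble map of $\rho$ is obtained from that of $\pi$ by applying some $g\in G$.
- **(S2)** Every supply in $\rho$ can be answered by a supply of the same pebble in $\pi$.
- **(S3)** Every recall in $\pi$ can be answered by a recall of the same pebble in $\rho$.
- **(S4)** Any pebble in use can be lifted in both pools.

Let $\preceq$ be the union of all simulations. It is a simulation, and it is transitive because simulations compose. Moreover, $(P,v)\preceq(P',g\circ v)$ whenever $g\in G$ and $g(P)\subseteq P'$, since moves can be copied along $g$.

**Definition 4.2.** The group is *$K$-compressible for $p$ pebbles*, where $K\ge1$, if for every pool $(P,v)$ there is a pool $(P_0,v)$ with $P_0\subseteq P$, $|P_0|\le K$ and $(P,v)\preceq(P_0,v)$.

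**Proposition 4.3.** *Let $A$ be a DRA with $r$ registers. Suppose that some $G\le\mathrm{Aut}(\mathbb D)$ is $K$-compressible for $r+1$ pebbles. Then the following are equivalent:*

1. *$A$ is realised by a history-driven implementation.*
2. *Eve wins $\mathcal G_{K+1}(A)$.*
3. *$A$ is realised by a transducer with $K+1$ registers.*

*Proof.* Lemma 4.1 gives (2) ⇒ (3), and (3) ⇒ (1) is immediate.

For (1) ⇒ (2), let $I$ be a history-driven implementation realising $A$. Use $R\cup\{*\}$ as pebbles. Eve builds a virtual interaction with $I$. Let $\tilde P$ consist of $d_0$ and the virtual input data so far. At a position $(q,\tau,\bar u)$, she maintains that the virtual run of $A$ is in a configuration $(q,\tilde\tau)$, and that

$$(\tilde P,\tilde\tau)\preceq(P,\tau)$$

for some set $P$ of at most $K$ values occurring in $\bar u$. Initially, both sets are $\{d_0\}$.

Suppose that Adam plays $(\sigma,d)$. Regard this as a supply of $*$ at $d$. By (S2), it is answered by a supply at some $\tilde d$, and Eve takes $(\sigma,\tilde d)$ as the virtual input. By (S1), both runs take the same transition. For each register it assigns, lift the corresponding pebble and recall it at $\tilde d$ in the virtual pool. By (S1), the answer given by (S3) puts it at $d$. Then lift $*$.

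Next, $I$ outputs some $(\sigma',\tilde e)$ with $\tilde e\in\tilde P\cup\{\tilde d\}$. Regard this as a recall of $*$. By (S3), it is answered at some $e\in P\cup\{d\}$. Eve writes $d$ into an entry of $\bar u$ that is not needed to hold $P$, and outputs $(\sigma',e)$. Again both runs take the same transition, and the pebbles are updated as before. All new register values of $A$ lie in $P\cup\{d\}$, so her move is allowed.

Finally, she compresses $P\cup\{d\}$ to at most $K$ elements. This restores the invariant, by transitivity of $\preceq$. The real and virtual runs visit the same states, and the virtual one is accepting. ∎

### 4.3. Nested Groups

We call a permutation group *nested* if it is obtained, up to isomorphism of permutation groups, from the trivial group on one point by the following operations:

- The *product* of $G_1$ on $X_1$ and $G_2$ on $X_2$ acts on the disjoint union of $X_1$ and $X_2$.
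- The *wreath product* $G\wr\mathrm{Sym}(\mathbb N)$ acts on $\mathbb N\times X$. It permutes the copies of $X$, and applies an arbitrary element of $G$ within each copy.

**Theorem 4.4** ([Bod24], refining [Lac92]). *The automorphism groups of countable ω-categorical monadically stable structures form the smallest class of permutation groups that contains those on finite sets and is closed under isomorphisms, finite products, wreath products with $\mathrm{Sym}(\mathbb N)$, and finite-index supergroups.*

By induction, each of these groups contains a nested group acting on the same set.

The orbits of a nested group on $n$-tuples have simple descriptions. For a product, one records which entries lie in which part, and the orbits of the two subtuples. For a wreath product, one records which entries lie in a common copy, and the orbit within each copy. A fixed nested group therefore has $2^{O(n^2)}$ orbits on $n$-tuples, and they can be listed in exponential time.

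**Lemma 4.5.** *For every nested group there is an elementary function $K$ such that, for all $p$, the group is $K(p)$-compressible for $p$ pebbles.*

*Proof.* We use induction on the construction of the group. The one-point group is $1$-compressible. For a product, applying $\preceq$ in each component gives a simulation, so the two bounds add up.

Now let $G$ on $X$ be $K$-compressible, and consider its wreath product. A pool $\pi$ over $\mathbb N\times X$ is a sequence $(\pi_n)$ of pools over $X$, which we call its *cells*. Almost all cells are empty, and no pebble is used in two cells.

The *class* of a cell $(P,v)$ is the equivalence class of $(P,\varnothing)$ under ${\preceq}\cap{\succeq}$. By compressibility, each class has a representative with at most $K$ elements. So the number $h$ of classes is at most one more than the number of orbits of $G$ on $X^K$. List the classes as $s_1,\dots,s_h$, in such a way that $s_i\prec s_j$ implies $j<i$.

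Say that $s_i$ is *abundant* in a pool $\rho$ if at least $(p+1)2^{i-1}$ cells of $\rho$ have a class $\succeq s_i$. A class is *covered* in $\rho$ if it is $\preceq$ some abundant class. We need two observations.

**(a)** *A covered class remains covered after any move.* Indeed, moves never shrink the underlying set of a cell.

**(b)** *If $s$ is covered in $\rho$, some cell of $\rho$ without pebbles has an abundant class $\succeq s$.* Let $i$ be least such that $s_i$ is abundant and $s_i\succeq s$. Every class $s_j\succ s_i$ has $j<i$, and so is not abundant. The number of cells with a class strictly above $s_i$ is thus at most

$$\sum_{j<i}(p+1)2^{j-1}=(p+1)(2^{i-1}-1).$$

Hence at least $p+1$ cells have class exactly $s_i$, and one of them has no pebble.

*A simulation.* Write $\pi\sqsubseteq\rho$ if there is an injection $f:\mathbb N\to\mathbb N$ such that:

- $\pi_{f(n)}\preceq\rho_n$ for all $n$;
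- every cell of $\pi$ outside the image of $f$ has no pebble, and its class is covered in $\rho$.

For (S1), combine the elements of $G$ given by the finitely many pebbled cells with a permutation of the copies that matches these cells. For (S2) and (S4), use $\preceq$ in the matched pair of cells concerned. By (a), the same $f$ works afterwards. This also proves (S3) for a recall in a cell in the image of $f$.

Consider a recall in a cell $\pi_\ell$ outside the image. By (b), there is a cell $\rho_n$ without pebbles, whose class is abundant, such that $\pi_\ell\preceq\rho_n$. Redefine $f(n)$ to be $\ell$. The former partner of $\rho_n$ has no pebble, by (S1). Its class is below that of $\rho_n$, and so is covered. The new injection therefore also witnesses $\pi\sqsubseteq\rho$, and we are back in the previous case. Hence $\sqsubseteq$ is a simulation.

*Compression.* Given a pool, first compress each cell to at most $K$ elements. The original pool is related to the result by $\sqsubseteq$, with $f$ the identity.

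Then, as long as more than $(p+1)2^{i-1}$ non-empty cells without pebbles have the same class $s_i$, empty one of them. The class $s_i$ is still abundant afterwards. So the old pool is related to the new one by $\sqsubseteq$: let $f$ fix the remaining non-empty cells, and map the empty cells of the new pool bijectively to those of the old one.

At the end, at most $p+(p+1)(2^h-1)$ cells are non-empty. By transitivity of $\preceq$, the wreath product is $K(p+1)2^h$-compressible. ∎

**Theorem 4.6.** *Let $\mathbb D$ be a monadically stable data domain. There is an elementary function $f$ such that every DRA with $r$ registers that has a history-driven implementation is realised by a transducer with $f(r)$ registers. The problems $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{RT})$ and $\mathrm{Real}_{\mathbb D}(\mathsf{DRA},\mathsf{HD})$ coincide, and are decidable in elementary time.*

*Proof.* Take a nested group $G\le\mathrm{Aut}(\mathbb D)$, let $K$ be given by Lemma 4.5, and put $f(r)=K(r+1)+1$. Proposition 4.3 gives the first claim, and reduces both problems to solving $\mathcal G_{f(r)}(A)$.

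Each of the finitely many relations of $\mathbb D$ is a fixed finite union of $G$-orbits. A test can therefore be evaluated on a $G$-orbit in exponential time, by running through the extensions of the orbit at each quantifier. So the quotient of $\mathcal G_{f(r)}(A)$ by $G$ can be constructed. Its size is polynomial in $|A|$ and $2^{(f(r)+r)^2}$, and it has at most $|A|+1$ priorities. By Lemma 4.1, it suffices to solve this finite parity game. ∎

**Corollary 4.7.** *Over $(\mathbb N,=)$, the problem $\mathrm{Real}(\mathsf{DRA},\mathsf{RT})$ is ExpTime-complete. Every DRA with $r$ registers that is realised by a register transducer is realised by one with $r+2$ registers.*

*Proof.* For the group $\mathrm{Sym}(\mathbb N)$, relate $\pi$ to $\rho$ if their pebbles have the same equality pattern and $\rho$ has at least $p$ elements. This is a simulation, because $\rho$ has an element without a pebble whenever some pebble is unused. Hence the group is $p$-compressible for $p$ pebbles, and we may take $f(r)=r+2$ in the preceding proof. The game then has exponential size and linearly many priorities, so it is solved in exponential time. Hardness holds already for input-driven specifications [EFR21, Section 3.2]. ∎

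*Proof of Theorem 2.2.* If $\mathbb D$ is monadically stable, Theorem 4.6 gives (2), (3) and (4). Otherwise, $\mathbb D$ has a ladder by Proposition 3.7 or Proposition 3.10. Then (2) and (3) fail by Theorem 3.2, and (4) fails by Proposition 3.3. ∎

## Conclusion

We have determined the ω-categorical data domains, with a finite signature, over which register transducers can be synthesised from arbitrary deterministic register automata: they are the monadically stable ones. The input-driven restriction can thus be dropped for equality at no cost in complexity, whereas over the dense order it is what makes the problem decidable.

Our reduction uses a Büchi condition, and we leave open the corresponding classification for safety specifications. We also leave open the case of one or two registers over $(\mathbb Q,<)$, and the exact complexity over hierarchical identifiers, where the height of our tower of exponentials grows with the nesting depth.

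## References

[BL21] S. Braunfeld and M. C. Laskowski. Characterizations of monadic NIP. *Trans. Amer. Math. Soc. Ser. B* 8, 2021. arXiv:2104.12989.

[BL69] J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.

[Bod24] B. Bodor. Classification of ω-categorical monadically stable structures. *J. Symb. Log.* 89, 2024. arXiv:2011.08793.

[BS85] J. T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame J. Formal Logic* 26, 1985.

[EFK21] L. Exibard, E. Filiot and A. Khalimov. Church synthesis on register automata over linearly ordered data domains. *STACS*, 2021. arXiv:2004.12141.

[EFK22] L. Exibard, E. Filiot and A. Khalimov. A generic solution to register-bounded synthesis with an application to discrete orders. *ICALP*, 2022. arXiv:2105.09978.

[EFR21] L. Exibard, E. Filiot and P.-A. Reynier. Synthesis of data word transducers. *Log. Methods Comput. Sci.* 17(1), 2021. arXiv:1905.03538.

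[GH15] J. Gajarský and P. Hliněný. Kernelizing MSO properties of trees of fixed height, and some consequences. *Log. Methods Comput. Sci.* 11(1), 2015.

[KF94] M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134, 1994.

[KŁ19] B. Klin and M. Łełyk. Scalar and vectorial μ-calculus with atoms. *Log. Methods Comput. Sci.* 15(4), 2019.

[KMB18] A. Khalimov, B. Maderbacher and R. Bloem. Bounded synthesis of register transducers. *ATVA*, 2018. arXiv:1809.05017.

[Lac92] A. H. Lachlan. ℵ₀-categorical tree-decomposable structures. *J. Symb. Log.* 57, 1992.

[Las16] S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. *Petri Nets*, 2016.

[May03] R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Sim21] P. Simon. A note on stability and NIP in one variable. arXiv preprint, 2021.

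[TZ12] K. Tent and M. Ziegler. *A Course in Model Theory*. Cambridge University Press, 2012.
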